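# Stochastic Bandits with Composite Anonymous Feedback: The Cost of Delay Scales with the Total Mean Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which an adversary spreads each reward over $d$ time steps and the player sees only the total arriving at each step. For $K$ arms and horizon $T$, Garg and Akash proved a regret bound of $O(\sqrt{KT\log K}+Kd\log T)$. We improve it to
$$O\Big(\sqrt{sT}+K\log\frac{eT}{K}+d\,s\log\log\frac{16K}{s}\Big),$$
where $s=\max\{1,\sum_i\mu_i\}$ is the total mean reward of the arms. The player does not need to know $s$. In the worst case the bound is $O(\sqrt{KT}+Kd)$, which we show is minimax optimal. For bounded $s$, the cost of delay falls to $\Theta(d\log\log K)$. We prove that the first two terms are necessary, and that the coefficient of $d$ is optimal for every $K$ and $s$, including its iterated logarithm.

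## 1 Introduction

In a multi-armed bandit problem, a player learns which action is best by observing the rewards of its choices. In many applications those rewards arrive late, in pieces, and without labels. An advertiser, for example, sees daily sales but cannot tell which earlier advertisement produced them.

Garg and Akash [6] model this as *stochastic delayed composite anonymous feedback* (SDCAF). Each pull generates a random reward, and an adversary distributes it over $d$ steps. Their main theorem bounds the regret by $O(\sqrt{KT\log K}+Kd\log T)$. Their algorithm measures each arm separately, pulling it for long enough that rewards from other arms become negligible. Every arm therefore adds at least $d$ to the bound.

Now suppose the advertiser has a large catalogue in which most items rarely sell. Waiting $d$ steps for each item is wasteful. Rewards are nonnegative, so a group of arms that produces little reward in total contains no good arm, and one wait is enough to dismiss the whole group. If the group does contain a good arm, the size of the aggregate feedback can be made to encode which arm it is.

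We use these observations to build a phased algorithm whose delay cost is $O(ds\log\log(16K/s))$. It needs no assumption or input beyond those of [6]. The table gives the resulting rates for $T\ge Kd$; for shorter horizons the earlier bound is vacuous.

| Instances | Garg and Akash [6] | This paper |
|---|---|---|
| all | $O(\sqrt{KT\log K}+Kd\log T)$ | $\Theta(\sqrt{KT}+Kd)$ |
| $\sum_i\mu_i\le s$ | same | $O(\sqrt{sT}+K\log\frac{eT}K+ds\log\log\frac{16K}s)$ |
| $\sum_i\mu_i\le 1$ | same | $\Theta(\sqrt{T}+K\log\frac{eT}K+d\log\log 16K)$ |

The gain can be polynomial. If $s=O(1)$ and $K=d=\sqrt T$, any bound containing $Kd$ is linear in $T$, while ours is $O(\sqrt T\log T)$.

### 1.1 Related Work

Pike-Burke et al. [11] introduced anonymous feedback with i.i.d. delays, and [6] adapts their algorithm. Wang, Wang and Huang [14] give gap-dependent bounds for an i.i.d. spread of unknown length. They remark that no lower bound specific to anonymous delay was known in the stochastic setting. Nonstochastic rewards are treated in [4] for an oblivious spread and in [13, 14] for an adaptive one. There are extensions to submodular bandits [10] and reinforcement learning [9]. To our knowledge, the bound of [6] has remained the best gap-independent guarantee for SDCAF.

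Several of our tools come from other problems.

- Without delay, gains from sparse rewards are known [3, 8], and our first two terms are of that familiar kind.
- Dismissing arms in groups is group testing [5].
- Locating a dominant coordinate by repeated ratios of two measurements is due to Indyk, Price and Woodruff [7]. We adapt it to nonnegative, noisy measurements that cost time.
- Our analysis of the UCB step follows the pattern used for MOSS [1].
- In Theorem 2, the $ds$ term uses an arm-hiding argument of the type used for reward attacks [15]. The $d\log\log K$ term adapts the information-growth argument of Price and Woodruff [12].

The last two arguments give only the sum $s+\log\log K$. Theorem 3 obtains the product by a different argument.

## 2 Problem Definition

There are $K\ge2$ arms. Arm $i$ has a reward distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$. At step $t$ the player pulls an arm $I_t$, which generates a fresh independent sample $R_t\sim\nu_{I_t}$. An adversary, who may use the entire history, splits it as
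$$R_t=\sum_{j=0}^{d-1}R_t^{(j)},\qquad R_t^{(j)}\ge0 .$$
The player then observes only $X_t=\sum_{j=0}^{d-1}R_{t-j}^{(j)}$, where terms with $t-j<1$ are zero. The player knows $K$, $d$ and the horizon $T$. We assume $T\ge K$, since otherwise the regret is trivially at most $\sqrt{KT}$.

Let $\mu^*=\max_i\mu_i$, let $i^*$ be an optimal arm, and let $\Delta_i=\mu^*-\mu_i$. The regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{I_t}$. For a set of arms $G$, write $\mu(G)=\sum_{i\in G}\mu_i$. Define
$$\Lambda=\log(eT/K),\qquad L(x)=\log\log(16x),\qquad F(s)=\sqrt{sT}+K\Lambda+d\,s\,L(K/s).$$
Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Algorithms

Both algorithms collect information through **probes**. A probe has three parts: $d$ padding steps, a prescribed list of pulls called the *core*, and $d$ more padding steps. It returns the total feedback $Y$ from the start of the core to the end of the probe. Unless stated otherwise, each padding step pulls a uniformly random arm out of all $K$.

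**Lemma 1.** *Let $R_{\rm core}$ and $R_{\rm pad}$ be the total rewards generated by the core and the padding. For every split,*
$$R_{\rm core}\le Y\le R_{\rm core}+R_{\rm pad}.$$
*With random padding, $\mathbb E R_{\rm pad}=2d\sum_i\mu_i/K$.*

*Proof.* Every component of a core reward arrives in the recorded interval. No component generated before the probe arrives there. All components are nonnegative. The last claim follows from linearity of expectation. ∎

Algorithm 1 builds a shortlist of the arms whose mean may reach a threshold $\gamma$. In each group it guesses the dominant arm and then checks that the remaining arms have little total reward. A wrong guess only causes the group to be split. Throughout, a *random partition* is uniform among partitions into labelled classes whose sizes differ by at most one.

> **Algorithm 1: Shortlist$(\gamma,\hat s)$**
>
> Set $m=\lceil\hat s/\gamma\rceil$ and $n=\lceil C_0(\Lambda+d\hat s/K)/\gamma\rceil$, where $C_0\ge64$ is a large absolute constant. If $m\ge K$, return all arms.
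>
> Set $S=\emptyset$ and randomly partition the arms into $m$ groups of depth $0$. Process each nonempty group $G$, of depth $j$, as follows. Return $S$ when no group remains.
>
> **Step 1: Locate.** Set $H=G$ and $B=1$. While $|H|>1$:
> - Set $q=\max\{2,\lfloor B^{1/4}\rfloor\}$ and randomly partition $H$ into $H_1,\dots,H_q$.
> - Obtain $Y$ from a probe that pulls every arm of $H$ exactly $nq^3$ times.
> - Obtain $Y'$ from a probe that, for each $l$, pulls every arm of $H_l$ exactly $nq^2l$ times.
> - Replace $H$ by the nonempty class whose label is nearest to $qY'/Y$ (any nonempty class if $Y=0$). Replace $B$ by $Bq$.
>
> Add the arm left in $H$ to $S$, and set $G'=G\setminus H$.
>
> **Step 2: Check.** Obtain $Y$ from a probe that pulls every arm of $G'$ exactly $2^jn$ times. If $Y\le2^jn\gamma/2$, discard $G'$. Otherwise randomly partition $G'$ into two groups of depth $j+1$.

Algorithm 2 first estimates the total mean reward. It then runs in phases, each with a guess $\theta$ for the scale of $\mu^*$.

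> **Algorithm 2: UCB on shortlists**
>
> **Initialization.** Obtain $Y$ from a probe that pulls every arm $n_0=\lceil8\Lambda+d/K\rceil$ times. Set $\hat s=\min\{K,\,1+2Y/n_0\}$.
>
> For $\theta=1,\frac12,\frac14,\dots$, until the horizon is reached:
>
> **Step 1.** Set $S=\mathrm{Shortlist}(\theta/8,\hat s)$ and $h=200+\theta\sqrt{T/\hat s}$. For $i\in S$, set $U_i=\infty$ and $n_i=d$.
>
> **Step 2.** While $\max_{i\in S}U_i\ge\theta/4$:
> - Select $i\in\arg\max_{i\in S}U_i$.
> - Obtain $Y$ from a probe that pulls $i$ exactly $n_i$ times and also uses $i$ as its padding.
> - Set $U_i=(Y+2h)/n_i$, and then double $n_i$.

In the analysis we let the algorithm run indefinitely and count regret only in the first $T$ steps. Lemmas 2–4 assume $\hat s\ge\sum_i\mu_i$. Each holds conditionally on the history before the procedure it describes.

### 3.1 Analysis of Algorithm 1

If one arm dominates $H$, the ratio $qY'/Y$ is close to its label. Each success removes most of the interfering arms, so the next iteration can use more labels. This is the source of the iterated logarithm.

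**Lemma 2.** *There is an absolute constant $C_1$, independent of $C_0$, with the following property. Step 1 of Algorithm 1 takes at most $C_1(n|G|+dL(|G|))$ steps. For any $a\in G$ with $\mu_a>0$, it fails to select $a$ with probability at most*
$$C_1\Big(\frac1{\sqrt{n\mu_a}}+\frac{\mu(G\setminus\{a\})}{\mu_a}+\frac{d\hat s}{Kn\mu_a}\Big).$$

**Lemma 3.** *For $\gamma\le1/8$, Algorithm 1 satisfies:*

1. *$\mathbb E|S|\le C\hat s/\gamma$.*
2. *Its expected duration is at most $C\big(K\Lambda+d\hat sL(K/\hat s)\big)/\gamma$.*
3. *If $\mu^*\ge\gamma$, then $\mathbb P(i^*\notin S)\le K/T$.*

By the lower inequality in Lemma 1, the adversary cannot cause a good arm to be discarded. Only unusually low rewards can do that. This is why the confidence factor $\Lambda$ does not multiply $d$. Both lemmas are proved in Appendix A.

### 3.2 Regret Analysis for Algorithm 2

**Lemma 4.** *Consider Step 2 of Algorithm 2 in a phase with $\theta\ge\mu^*$.*

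1. *If $\mu^*<\theta/8$, its expected duration is at most $C|S|(h+d\theta)/\theta$.*
2. *If $i^*\in S$, its expected regret is at most $C\big(T\theta/h+|S|(h+d\theta)\big)$.*
3. *If $i^*\in S$ and $\mu^*>\theta/2$, it terminates with probability at most $96/h$.*

**Theorem 1.** *Let $s=\max\{1,\sum_i\mu_i\}$. Against every adversary, Algorithm 2 satisfies*
$$\mathcal R_T\le C\Big(\sqrt{sT}+K\log\frac{eT}K+d\,s\log\log\frac{16K}s\Big).$$
*In particular, $\mathcal R_T\le C(\sqrt{KT}+Kd)$ on every instance.*

The proof shows that phase $\theta$ costs $O(F(\hat s)\mu^*/\theta)$, so the phase costs form a geometric series. Appendix B proves Lemma 4 and Theorem 1.

### 3.3 Lower Bounds

For $1\le s\le K$, let $\mathcal R^*$ be the minimax regret over instances with $\sum_i\mu_i\le s$. Here the player is allowed to know $s$.

**Theorem 2.** *If $T\ge Kd$, then $\mathcal R^*\ge c\big(\sqrt{sT}+K\Lambda+ds+dL(K)\big)$.*

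Thus Theorem 1 is tight for every $d$ when $s=O(1)$ or $s=\Omega(K)$. The next result shows that the product $sL(K/s)$ is also needed between these extremes.

**Theorem 3.** *Let $\kappa=K/s$. If $T\ge Kd$ and $d\le\kappa e^{\sqrt{\log\kappa}}$, then $\mathcal R^*\ge cF(s)$.*

The hard instance has about $s$ hidden good arms, and rewards are simply reported in batches of $d$ steps. We show that the player needs $\Omega(s)$ batches for each of about $\log\log\kappa$ signal scales. A batch cannot serve many scales at once, because the sampling noise of a large signal masks the smaller ones.

**Corollary 1.** *Suppose $\mathcal R^*\le A(\sqrt{sT}+K\Lambda)+d\,\psi(K,s)$ for all $d$ and all $T\ge Kd$. Then $\psi(K,s)\ge c_A\,sL(K/s)$, where $c_A>0$ depends only on $A$.*

The proofs are in Appendix C.

## 4 Conclusion and Future Work

The minimax regret of SDCAF is $\Theta(\sqrt{KT}+Kd)$ for $T\ge Kd$. The charge of $d$ per arm can be avoided whenever the average arm has a small mean, and the optimal coefficient of $d$ is $\Theta(s\log\log(16K/s))$ in the sense of Corollary 1.

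We have not determined the exact rate for every individual $d$. For intermediate $s$ and delays beyond the range of Theorem 3, our bounds differ by a factor $O(\min\{s,L(K/s)\})$. It also remains open how much of the gain from small $s$ survives when $d$ is unknown.

## Appendix A: Analysis of Algorithm 1

We use two elementary facts.

- In a random partition of $k\ge2$ arms into $q$ classes, two given arms share a class with probability at most $(\lceil k/q\rceil-1)/(k-1)\le1/q$.
- A sum of independent $[0,1]$ variables with total mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$ (Chernoff's bound).

### Proof of Lemma 2

Let $B_r$, $q_r$ and $H^r$ be the values of $B$, $q$ and $H$ in iteration $r=0,1,\dots$. The definition of $q_r$ gives
$$B_r\ge2^r,\qquad \tfrac12B_r^{1/4}\le q_r\le2B_r^{1/4},\qquad B_{r+1}\ge B_r^{9/8}.$$
The last inequality holds because $q_r$ is at least the geometric mean of $2$ and $B_r^{1/4}/2$. Hence $\sum_rq_r^3/B_r$ and $\sum_rq_r^{-1/2}$ are bounded by absolute constants.

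*Duration.* We have $|H^r|\le\lceil|G|/B_r\rceil$. Iteration $r$ therefore runs only if $B_r<|G|$, so there are $O(L(|G|))$ iterations. In each of them $|H^r|\le2|G|/B_r$, and the two probes take at most $4n|G|q_r^3/B_r+4d$ steps. Summing over $r$ gives the duration bound.

*Failure probability.* Consider an iteration with $a\in H$. Condition on the past and on the partition. Let $l$ be the label of $a$, and put
$$\rho=\mu(H\setminus\{a\}),\qquad \xi=Y-nq^3\mu_a,\qquad \xi'=Y'-nq^2l\mu_a .$$
A reward of arm $a$ has variance at most $\mu_a$. By Lemma 1,
$$\mathbb E|\xi|,\ \mathbb E|\xi'|\le\sqrt{nq^3\mu_a}+nq^3\rho+2d\hat s/K .$$
If both $|\xi|$ and $|\xi'|$ are at most $nq^2\mu_a/6$, then
$$\Big|\frac{qY'}Y-l\Big|=\frac{|q\xi'-l\xi|}{Y}\le\frac{1/3}{1-1/(6q)}<\frac12,$$
and $a$ is retained. By Markov's inequality, this iteration loses $a$ with probability at most
$$12\Big(\frac1{\sqrt{nq\mu_a}}+\frac{q\rho}{\mu_a}+\frac{2d\hat s}{Knq^2\mu_a}\Big).\tag{1}$$

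Let $\rho_r=\mu(H^r\setminus\{a\})$ if iteration $r$ runs with $a\in H^r$, and let $\rho_r=0$ otherwise. When $a$ is retained, the next set is the class of $a$. The partition fact gives $\mathbb E\rho_{r+1}\le\mathbb E\rho_r/q_r$, so $\mathbb E\rho_r\le\mu(G\setminus\{a\})/B_r$. Taking expectations in (1) and summing over $r$ proves the lemma. ∎

### Proof of Lemma 3

The claims are immediate if $m\ge K$, so assume $m<K$. Each processed group adds one new arm to $S$. The number of processed groups is therefore $|S|\le K$.

*Part 1.* Define $\Psi(G)=\sum_{i,i'\in G,\ i\ne i'}\mu_i\mu_{i'}$. Call $G$ *crowded* if $\Psi(G)>\varepsilon\gamma^2$, where $\varepsilon\le2^{-11}$ is an absolute constant chosen below. Two given arms lie in a common group of depth $j$ with probability at most $1/(m2^j)$. The number $N_c$ of crowded groups thus satisfies
$$\mathbb EN_c\le\frac1{\varepsilon\gamma^2}\sum_{j\ge0}\frac{\hat s^2}{m2^j}\le\frac{2\hat s}{\varepsilon\gamma}.$$

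Next we show that an uncrowded group is split with conditional probability at most $1/4$. If $\mu(G)\le\gamma/32$, then certainly $\mu(G')\le\gamma/32$. Otherwise let $a$ be a best arm of $G$. Since
$$\Psi(G)=\sum_{i\in G}\mu_i(\mu(G)-\mu_i)\ge\mu(G)\,\mu(G\setminus\{a\}),$$
we get $\mu(G\setminus\{a\})\le32\varepsilon\gamma\le\gamma/64$ and $\mu_a\ge\gamma/64$. By Lemma 2, Step 1 misses $a$ with probability at most
$$C_1\big(8/\sqrt{C_0}+2048\varepsilon+64/C_0\big).$$
Choose $\varepsilon$ and $C_0$ to make this at most $1/8$. In both cases, $\mu(G')\le\gamma/32$ with probability at least $7/8$.

Given such a $G'$, the checking probe satisfies
$$\mathbb EY\le2^jn\gamma/32+2d\hat s/K\le2^jn\gamma/16 .$$
By Markov's inequality it causes a split with probability at most $1/8$. This proves the bound of $1/4$.

Each split creates at most two groups. Hence $\mathbb E|S|\le m+2(\mathbb EN_c+\mathbb E|S|/4)$, and so $\mathbb E|S|\le2m+4\mathbb EN_c\le C\hat s/\gamma$.

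*Part 2.* A group of depth $j$ has $|G|\le\lceil K/(m2^j)\rceil$. Therefore $|G|\le2K/m\le K/\hat s$ and $|G'|\le K/(m2^j)$. Its two steps together take time at most $C(nK/m+dL(K/\hat s))$. Multiplying by $\mathbb E|S|\le Cm$ gives the claim.

*Part 3.* Arm $i^*$ takes part in at most one check at each depth. By Lemma 1, it is discarded at depth $j$ only if its own $2^jn$ core rewards sum to at most $2^jn\gamma/2$. Chernoff's bound gives
$$\mathbb P(i^*\notin S)\le\sum_{j\ge0}e^{-2^jn\gamma/8}\le\sum_{j\ge0}e^{-8\cdot2^j\Lambda}\le e^{-\Lambda}\le K/T.\qquad∎$$

## Appendix B: Regret Analysis for Algorithm 2

### Proof of Lemma 4

Represent the rewards of arm $i$ during this step by an infinite i.i.d. sequence. Let $M_{i,N}$ be the centred sum of its first $N$ terms. For a reward $R$ of arm $i$ and $|\lambda|\le1$,
$$\mathbb Ee^{\lambda(R-\mu_i)}\le e^{\mu_i(e^\lambda-1-\lambda)}\le e^{\lambda^2\theta}.$$
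The maximal inequality for nonnegative supermartingales gives, for $0<\lambda\le1$ and $x>0$,
$$\mathbb P\big(\exists N:\ |M_{i,N}|\ge\lambda\theta N+x/\lambda\big)\le2e^{-x}.\tag{2}$$
Define
$$V_i=\sup_{N\ge0}\big(|M_{i,N}|-N\theta/h\big),\qquad Z=\sup_{N\ge1}\frac{(|M_{i^*,N}|-h)^+}N .$$
Taking $\lambda=1/h$ in (2) gives $\mathbb EV_i\le2h$. Taking $\lambda=z/\theta$ and $x=\lambda h$ gives
$$\mathbb P(Z>z)\le2e^{-zh/\theta}\quad(0<z\le\theta),\qquad\text{so}\qquad\mathbb E\min\{Z,\theta\}\le2\theta/h.\tag{3}$$

The core lengths of an arm are $d,2d,4d,\dots$. By the end of its probe with core length $n$, the arm has been pulled at most $6n$ times in this step. By Lemma 1, that probe's output lies between a sum of $n$ consecutive rewards of the arm and a sum of $n+2d$ consecutive rewards. After centring, each sum is a difference of two values $M_{i,N}$ with $N\le6n$. The resulting indices therefore satisfy
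$$U_i\le\mu_i+\frac{12\theta}h+\frac{2(d\theta+V_i+h)}n,\qquad U_{i^*}\ge\mu^*-12Z.\tag{4}$$

Suppose that $U_i\ge\mu_i+12\theta/h+g$ whenever arm $i$ is selected, for some $g>0$. If it is selected again after a probe of core length $n$, then (4) gives $n\le2(d\theta+V_i+h)/g$. By the end of the new probe it has at most $12n$ pulls. Its total number of pulls is thus
$$N_i\le3d+24(d\theta+V_i+h)/g.\tag{5}$$

*Part 1.* A selected arm has $U_i\ge\theta/4\ge\mu_i+\theta/8$. Since $h\ge200$, (5) applies with $g=\theta/16$. Sum over $S$ and take expectations.

*Part 2.* A selected arm has $U_i\ge U_{i^*}\ge\mu_i+\Delta_i-12Z$. If $\Delta_i>24(Z+\theta/h)$, then (5) applies with $g=\Delta_i/2$ and gives
$$\Delta_iN_i\le3d\theta+48(d\theta+V_i+h).$$
All gaps are at most $\theta$, so the remaining arms contribute at most $24T(\min\{Z,\theta\}+\theta/h)$ in total. Take expectations and use (3).

*Part 3.* Termination requires $U_{i^*}<\theta/4$. By (4) this forces $Z>\theta/48$, which by (3) has probability at most $2e^{-h/48}\le96/h$. ∎

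### Proof of Theorem 1

Assume $\mu^*>0$, since otherwise the regret is zero.

*Initialization.* This takes $O(K\Lambda+d)$ steps. If $s=1$, then $\hat s\ge s$ always. If $s>1$, Lemma 1 and Chernoff's bound give $\mathbb P(\hat s<s)\le e^{-n_0s/8}\le K/T$. So the event $\hat s<s$ contributes at most $K$ to the regret. Lemma 1 also gives
$$\mathbb E\hat s\le1+2s+\frac{4ds}{Kn_0}\le7s.$$

*The phases.* Condition on an initialization with $\hat s\ge s$. Let $\theta^*$ be the power of two with $\theta^*/2<\mu^*\le\theta^*$. Consider a phase $\theta\ge\theta^*$, conditionally on reaching it. By Lemma 3(1) and $|S|\le K$,
$$\mathbb E|S|\,(h+d\theta)\le200K+C\big(\sqrt{\hat sT}+d\hat s\big)\le CF(\hat s),\qquad T\theta/h\le\sqrt{\hat sT}.\tag{6}$$

Every pull costs at most $\mu^*$. By Lemma 3(2), Step 1 therefore costs at most $CF(\hat s)\mu^*/\theta$ in expectation. If $\theta>8\mu^*$, Lemma 4(1) and (6) give the same bound for Step 2. These costs sum to at most $CF(\hat s)$, because $\sum_{\theta\ge\theta^*}\mu^*/\theta\le2$.

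At most four phases have $\theta^*\le\theta\le8\mu^*$. In each of them, $i^*\notin S$ has probability at most $K/T$. We charge $T$ for that event, which covers all subsequent regret. Otherwise Step 2 costs at most $CF(\hat s)$, by Lemma 4(2) and (6).

It remains to cover the event that phase $\theta^*$ terminates although $i^*\in S$. By Lemma 4(3), it contributes at most $96T\theta^*/h\le96\sqrt{\hat sT}$.

*Conclusion.* The conditional regret is at most $CF(\hat s)$. For $\hat s\ge s$ we have $F(\hat s)\le(\hat s/s)F(s)$, and taking expectations gives $\mathcal R_T\le CF(s)$. The last assertion follows from $s\le K$, $K\Lambda\le2\sqrt{KT}$ and $sL(K/s)\le2K$. ∎

## Appendix C: Lower Bounds

### Proof of Theorem 2

It suffices to prove each of the four terms separately.

*The term $\sqrt{sT}$.* For $T\ge m\ge2$, every policy has regret at least $c\sqrt{mT}$ on some $m$-armed Bernoulli bandit without delay [2]. Take $m=\max\{2,\lfloor s\rfloor\}$, halve all rewards, and let the other arms pay zero. The means sum to at most $m/2\le s$. Without delay, arms known to pay zero do not help the player.

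*The term $K\Lambda$.* Use no delay. Let arm 1 always pay $1/4$ and let all other arms pay zero. Put $n=\lfloor\frac12\log_2(T/K)\rfloor$. If every arm $i\ge2$ is pulled more than $n$ times with probability at least $1/2$, the regret is at least $(K-1)(n+1)/8\ge cK\Lambda$.

Otherwise, take an arm for which this fails and change its law to Bernoulli$(1/2)$. Its first $n$ rewards are all zero with probability $2^{-n}$. It is therefore pulled at most $n$ times with probability at least $2^{-n-1}$. The regret on the new instance is at least $2^{-n-1}(T-n)/4\ge\sqrt{KT}/16\ge K\Lambda/32$.

*Small cases of the delay terms.* If $d=1$, both delay terms are $O(K)$ and are already covered. If $K<16$, both are $O(d)$. In that case let one uniformly random arm pay $1/2$, let the others pay zero, and delay every reward by $d-1$. The first $d$ pulls are made without information and cost at least $d/4$ in expectation. From now on, $d\ge2$ and $K\ge16$.

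*The term $ds$.* Put $\beta=s/(2K)$ and $n=2\beta(d-1)$. Every arm pays $\beta$, except a uniformly random arm $a$, which pays $\beta+1/2$. The means sum to at most $s$.

The adversary puts rewards in a first-in-first-out queue and releases $\beta$ per step. While $a$ has at most $n$ pulls, the reward generated by time $t$ is at most $t\beta+n/2=(t+d-1)\beta$, so this split is valid. From the first pull of $a$ that exceeds this limit, new rewards are paid immediately.

Run the player on the constant feedback $\beta$ for $\tau=\lfloor K/2\rfloor(\lfloor n\rfloor+1)\le T$ steps. At most $K/2$ arms receive more than $n$ pulls. With probability at least $1/2$, arm $a$ is not one of them, and the real run agrees with this run. The expected regret is at least $(\tau-n)/4\ge s(d-1)/24$.

*The term $dL(K)$.* Use the same rewards with $\beta=1/(2K)$. Divide time into blocks of length $\ell=\lfloor d/2\rfloor$. Cut the stream of generated reward into consecutive packets of mass $\beta\ell$. A packet opened in block $j$ is full by the end of block $j+1$, and the adversary pays it at that time. All delays are at most $2\ell-1\le d-1$.

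Fix the player's random seed. Let $O_j$ be the number of packets opened in block $j$, and let $x_j(i)$ be the fraction of that block spent on arm $i$. Then $x_j$ is determined by $O_1,\dots,O_{j-1}$, and
$$1\le O_j\le2+Kx_j(a).$$
Let $H_j$ be the entropy of $(O_1,\dots,O_j)$, with $H_0=0$. These variables are functions of $a$, so the conditional entropy of $a$ given $O_1,\dots,O_{j-1}$ is $\log K-H_{j-1}$.

Entropy is at most cross-entropy. Applying this with the distribution $(3+Kx_j(\cdot))/(4K)$ on arms gives
$$\mathbb E\log(3+Kx_j(a))\le H_{j-1}+\log4 .$$
Applying it with the distribution $1/(o(o+1))$ on integers $o\ge1$ gives
$$H_j-H_{j-1}\le2\,\mathbb E\log(3+Kx_j(a)).$$
By induction, $H_j+\log4\le3^j\log4$. Concavity gives $\log(3+Kx)\ge x\log K$ on $[0,1]$. Hence
$$\mathbb Ex_j(a)\le3^{j-1}\log4/\log K\le1/2\qquad\text{for }j\le1+\log_3\log_{16}K.$$
These blocks fit within the horizon, and each costs at least $\ell/4$. The total is at least $c\,dL(K)$. ∎

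### Proof of Theorem 3

We first quantify how sampling noise hides a small change in the number of trials. Write $P_v$ for the Binomial$(v,1/2)$ law.

**Lemma 5.** *There are distributions $Q_0,Q_1,\dots$ on the nonnegative integers such that, for $0\le u\le v$,*
$$\mathrm{KL}(P_v\|Q_u)\le\frac2{u+2}+3\min\Big\{1,\frac{v-u}{\sqrt v}\Big\}\log(v+2),$$
*with the convention $0/0=0$.*

*Proof.* By unimodality of the binomial law, the total variation distance between $P_{j-1}$ and $P_j$ equals $\frac12\max_yP_{j-1}(y)$, which is at most $1/(2\sqrt j)$. The distance $\delta$ between $P_u$ and $P_v$ is therefore at most $\sqrt v-\sqrt u\le(v-u)/\sqrt v$.

Put $\eta=1/(u+2)$, $\pi(y)=1/((y+1)(y+2))$ and $Q_u=(1-\eta)P_u+\eta\pi$. Write $P_v=\min\{P_u,P_v\}+(P_v-P_u)^+$, and pair these two parts with the two parts of $Q_u$. The log-sum inequality gives
$$\mathrm{KL}(P_v\|Q_u)\le\log\frac1{1-\eta}+\delta\max_{y\le v}\log\frac1{\eta\pi(y)}\le2\eta+3\delta\log(v+2).\qquad∎$$

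By Theorem 2, it remains to prove $\mathcal R^*\ge c\,dsL(\kappa)$. For bounded $\kappa$ this follows from the term $ds$. For $d\le\kappa$ it follows from $K\Lambda\ge K\log(ed)\ge ds\log(e\kappa)$. So assume that $\kappa$ exceeds a large absolute constant and that $\kappa\le d\le\kappa e^{\sqrt{\log\kappa}}\le\kappa^2$.

*The instance.* Let $m=\lfloor s\rfloor$ and $k=\lfloor K/m\rfloor\ge\kappa/2$. Fix $m$ disjoint sets of $k$ arms. Choose one *good* arm uniformly and independently from each set, and call the resulting vector $\mathbf a=(a_1,\dots,a_m)$. Good arms have Bernoulli$(1/2)$ rewards, and all other arms pay zero.

Divide time into blocks of length $d$, and pay all rewards of a block at its last step. We use only the first $K$ blocks. Let $v_r$ be the number of pulls of good arms in block $r$, and define
$$w=\frac1d\,\mathbb E\sum_{r\le K}(d-v_r).$$
The regret is at least $dw/2$, and the expected number of blocks with $v_r\le d/2$ is at most $2w$.

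*Step 1: every good arm must be pulled often.* Let $b=\lfloor(d/2)^{1/4}\rfloor$. Suppose that, for some $g$, arm $a_g$ receives fewer than $b$ pulls with probability greater than $1/2$. Raise its mean by $\Delta=1/(8\sqrt b)$. The means still sum to at most $s$.

The event of fewer than $b$ pulls depends on this arm's rewards only through the first $b$ of them. By Pinsker's inequality, its probability changes by at most $\sqrt{2b\Delta^2}<1/4$. The regret on the modified instance is then at least
$$\Delta(Kd-b)/4\ge ds\,\kappa^{3/4}/64,$$
which proves the theorem. We may therefore assume that each $a_g$ receives at least $b$ pulls with probability at least $1/2$.

*Step 2: an information inequality at one scale.* Fix $B\in[2,b]$. For the analysis only, mark each time step with probability $1/B$, independently of everything else. A good arm becomes *exposed* when it is pulled at a marked step. Let $N$ be the final number of exposed arms. By Step 1,
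$$\mathbb EN\ge\tfrac m2(1-e^{-1})\ge m/4.$$
Let $u_r\le v_r$ count the pulls in block $r$ of arms that are exposed by the end of that block. The expected number of pulls of an arm before its first marked pull is at most $B$. Therefore
$$\mathbb E\sum_r(v_r-u_r)\le mB.\tag{7}$$

Form a transcript $\Pi$ that begins with the player's random seed and the marks. For each block in order, it then records:

1. for each marked step whose arm is not yet exposed, a bit saying whether that arm is good;
2. the total feedback of the block.

The actions in a block are determined by the seed and the earlier feedback. Hence $u_r$ is determined by the transcript preceding the feedback of block $r$. Given that part of the transcript and $\mathbf a$, the feedback has law $P_{v_r}$.

The transcript identifies $N$ coordinates of $\mathbf a$, so the mutual information satisfies $I(\mathbf a;\Pi)\ge\mathbb EN\log k$. On the other hand, $I(\mathbf a;\Pi)\le\mathbb E\,\mathrm{KL}(P_{\Pi\mid\mathbf a}\|Q)$ for any fixed law $Q$ on transcripts.

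Choose $Q$ as follows. The seed and marks have their true laws. Each recorded bit is Bernoulli$(p)$, with $p=B/d\le1/2$. The feedback of block $r$ has law $Q_{u_r}$.

In the true process the bits are determined by $\mathbf a$ and the preceding transcript. There are $N$ bits equal to one, and in expectation $dw/B$ bits equal to zero. The chain rule and $-\log(1-p)\le2p$ give
$$\mathbb EN\,\log\frac{kB}d\le2w+\mathbb E\sum_r\mathrm{KL}(P_{v_r}\|Q_{u_r}).\tag{8}$$

We bound the last sum with Lemma 5. Its first term, $2/(u_r+2)$, is always at most $1$. When $v_r>d/2$, it is also at most $4(1+v_r-u_r)/d$. By (7) and $K/d\le s\le2m$, these first terms contribute at most
$$2w+4K/d+4mB/d\le2w+10m .$$
If $v_r>B^4$, then $\log(v_r+2)\le2v_r^{1/4}$, so the second term in Lemma 5 is at most $6(v_r-u_r)/B$. By (7), these terms contribute at most $6m$. Thus, whenever $kB\ge d$, inequality (8) yields
$$\frac m4\log\frac{kB}d\le4w+16m+3\,\mathbb E\sum_r\log(v_r+2)\,\mathbf 1\{v_r\le B^4\}.\tag{9}$$
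The marks do not affect the play, so (9) holds for all such $B$ with the same $w$ and the same law of $(v_r)$.

*Step 3: summing over scales.* Let $\mathcal J$ be the set of integers $j$ with $4\sqrt{\log\kappa}\le2^j\le\log b$. For large $\kappa$, we have $|\mathcal J|\ge c\log\log\kappa$.

For $j\in\mathcal J$, apply (9) with $\log B=2^j$. Since $\log(d/k)\le\sqrt{\log\kappa}+1$ and $\kappa$ is large, the left side minus $16m$ is at least $m2^j/8$. Dividing by $2^j$ and summing gives
$$\frac{m|\mathcal J|}8\le4w+3\,\mathbb E\sum_r\sum_{j\in\mathcal J}2^{-j}\log(v_r+2)\,\mathbf 1\{v_r\le e^{4\cdot2^j}\}.$$
The inner sum vanishes unless $v_r\le b^4\le d/2$. If $j_0$ is its smallest contributing index, then $\log(v_r+2)\le5\cdot2^{j_0}$, so the inner sum is at most $10$. The right side is therefore at most $4w+60w=64w$. The regret is at least
$$dw/2\ge dm|\mathcal J|/1024\ge c\,dsL(\kappa).\qquad∎$$

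### Proof of Corollary 1

Take $T=Kd$ and write $\kappa=K/s$. Then
$$\sqrt{sT}+K\Lambda=ds\big(\sqrt{\kappa/d}+\kappa\log(ed)/d\big).$$
Letting $d\to\infty$ in Theorem 2 gives $\psi(K,s)\ge cs$. For $d=\lfloor\kappa e^{\sqrt{\log\kappa}}\rfloor$, the bracket is bounded by an absolute constant, so Theorem 3 gives $\psi(K,s)\ge s(cL(\kappa)-CA)$. Use the second bound when $cL(\kappa)\ge2CA$, and the first otherwise. ∎
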